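# Safe Opponent Exploitation under Private Monitoring

Claude

*Autonomous unpublished manuscript*

We study how much an agent can win from a suboptimal opponent in a repeated finite zero-sum game while guaranteeing the value in expectation, when each player observes only a private signal. Ganzfried and Sandholm showed that, with observed actions, safe deviations from equilibrium are governed by the existence of "gifts." We extend their characterization to every finite signal structure and make it quantitative. Each stationary opponent has one of four grades, and the grade determines, up to closure, which mixed actions a safe strategy can play against him in a single period. We then determine the attainable long-run action frequencies, and hence the best safe payoff, by a convex program. The program is exact in all games for three of the grades. For the fourth it is exact under a regularity condition, and otherwise we give inner and outer bounds. The condition holds if the agent's equilibrium strategy is unique, and for almost all payoffs on any game tree whose observations depend only on the leaf reached. In two of the grades the agent is never certain of having received a gift. Safe exploitation can nevertheless be possible, and a relative-entropy inequality limits its rate.

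Additional Key Words and Phrases: Game theory, opponent exploitation, repeated games, private monitoring

## 1. INTRODUCTION

An agent who repeats a minimax strategy of a zero-sum game cannot be exploited, but may collect little from an opponent who plays badly. Call a strategy for the repeated game *safe* if it earns at least the value per period in expectation against every opponent. Building on McCracken and Bowling [2004], Ganzfried and Sandholm [2015] showed that safety leaves room for exploitation. In a nontrivial game with observed actions, a safe strategy can leave the stage-game equilibria exactly when the opponent has a *gift*, that is, a strategy that fails to be a best response to some equilibrium strategy (their Proposition 5.3). The safe strategies are then those that never risk more than the gifts received so far (their Proposition 7.2).

Their analysis does not determine how much a safe strategy can earn. For games in which the opponent's private information stays hidden (their Section 8.2.2), it gives no characterization, only a sufficient rule: count a gift when it is certain. We address both points by asking:

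> **When each player sees only a private signal, which mistakes can be exploited with no loss in worst-case expected payoff, and by how much?**

The answer depends on what the opponent observes as well as on what the agent observes. We form a matrix from the joint probabilities of the two players' signals in gift-free play. A stationary opponent has grade 3 if equilibrium play against him can produce a signal that proves a gift. Otherwise he has grade 0, 1 or 2, according to whether the agent's signal probabilities lie in the cone of the columns of that matrix, only in their span, or outside the span.

Our first result (Theorem 5.4) holds for every finite game and signal structure. Up to closure, the mixed actions that safe strategies can play in a given period against such an opponent are:

- in grade 0, the equilibrium strategies;
- in grade 1, the strategies in their affine hull;
- in grade 2, all mixtures of equilibrium actions;
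- in grade 3, all strategies.

With observed actions, gifts have grade 3 and all other strategies have grade 0, which is the dichotomy of Ganzfried and Sandholm.

Our main result (Theorem 7.3) determines which action frequencies can be sustained in the long run, and thus the optimal safe payoff. It is exact in all games for grades 0, 1 and 3, and in *regular* games (Definition 7.1) for grade 2. In grades 1 and 2 the agent never has a certain gift to spend, and must act on evidence that the opponent cannot see. Acting on evidence reveals it, and a relative-entropy inequality expresses the balance between collecting and revealing. In one 2×3 game, algorithms that spend only certain gifts earn 0.1 per period, a best response earns 1, and the safe optimum is 0.55. If payoffs are observed, one safe strategy attains the optimum against all stationary opponents at once (Corollary 7.5).

Later work on safe exploitation has mostly used other notions of safety. Müller et al. [2025] obtain $\tilde O(\sqrt T)$ regret under bandit feedback while risking a constant, given an equilibrium strategy of full support. Liu et al. [2022], Ge et al. [2024], Li and Huang [2026] and Guo [2026] bound the exploitability of each deployed stage strategy, in the last case with folded cards hidden. These guarantees either permit an expected loss or confine play to stage-game equilibria. To our knowledge, the optimum under exact safety and private monitoring was not known.

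Several of our ingredients are borrowed. The distinction between cone and span parallels the conditions of Zhang et al. [2024] for the existence of ordinary and exact e-values. The duality in Lemma 7.2 is of the kind used for log-optimal e-values [Grünwald et al. 2024]. Tests whose outcome the tested player cannot predict come from repeated games with private monitoring [Matsushima 2004; Fong et al. 2011; Sugaya 2022]. Entropy constraints on action frequencies appear in Gossner et al. [2006], and exact imitation of a distribution is the requirement of perfectly secure steganography [Wang and Moulin 2008]. We also use importance weighting [Auer et al. 2002] and worst cases over indistinguishable opponents [Rustichini 1999].

Section 2 discusses the scope of the results, and Section 3 gives background. Section 4 defines safety and presents two small examples. Section 5 grades the gifts. Section 6 gives two safe algorithms, and Section 7 proves the upper bounds and the main theorem. Section 8 treats extensive-form games, Section 9 works out examples including Kuhn poker, and Section 10 concludes.

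## 2. USES AND GENERALITY OF THE RESULTS

### 2.1. A benchmark for opponent exploitation

Our upper bounds apply even to an agent with a perfect model of the opponent, so they limit every safe exploitation architecture. Our algorithms take a model as input and remain safe if it is wrong. Stationarity of the opponent is used only to measure exploitation. Safety is always required against every adaptive opponent.

### 2.2. What must be known

The agent must know the payoffs and the signal structure. In grades 1 and 2, safety relies on the opponent seeing no more than that structure allows. The algorithms are exactly safe, but they approach their target payoffs only over long horizons, which we have not tried to shorten.

## 3. GAME THEORY BACKGROUND

### 3.1. Strategic-form games and equilibria

The agent chooses $i\in I$ and the opponent chooses $j\in J$, where both sets are finite. The agent receives $u(i,j)$, which we extend bilinearly. Except in the poker example, we normalize so that the value is $0$ and $|u|\le1$.

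Let $X^*\subseteq\Delta(I)$ and $Y^*\subseteq\Delta(J)$ be the sets of equilibrium strategies. Let $I^*$ and $J^*$ be the sets of actions used by at least one of them. Then $u(z,j)=0$ for all $z\in X^*$ and $j\in J^*$. Fix $y^*\in Y^*$ with support $J^*$.

Call $z\in X^*$ *strict* if its support is $I^*$ and $u(z,j)>0$ for all $j\notin J^*$. Every finite zero-sum game has a strict equilibrium strategy [Bohnenblust et al. 1950; Gale and Sherman 1950], and we fix one, $x^*$. It follows that $y\in\Delta(J)$ is a gift exactly when it puts weight outside $J^*$. We call the actions outside $J^*$ *gift actions*.

### 3.2. Repeated games with private signals

After each period the agent sees a signal $a\in A$ and the opponent sees a signal $b\in B$, where $A$ and $B$ are finite. They observe nothing else. A signal includes its recipient's own action, written $i(a)$ or $j(b)$. Let $P(a,b)$ be the probability of the pair $(a,b)$ when the actions are $i(a)$ and $j(b)$.

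A strategy maps a player's past signals to a mixed action. By Kuhn's theorem, strategies that also use private coins are equivalent to strategies of this form. We write $u_t=u(i_t,j_t)$.

For $x\in\mathbb R^I$ write $x_a=x(i(a))$. For $y\in\Delta(J)$ put
$$q_y(a)=\sum_b y(j(b))\,P(a,b),$$
and write $q_j$ when $y$ is the pure action $j$. Under $(x,y)$ the agent sees $a$ with probability $x_aq_y(a)$. The *stationary opponent* $y$ plays $y$ independently in every period.

## 4. SAFETY

*Definition 4.1.* A $T$-period strategy is *safe* if $\mathbb E\sum_{t=1}^Tu_t\ge0$ against every strategy of the opponent.

An initial segment of a safe strategy is safe, because the opponent can switch to $y^*$ when the segment ends. A concatenation of safe strategies is safe, even if each is selected using past signals. To see this, condition on both players' histories at the start of each segment.

*Definition 4.2.* The *frequency* of a $T$-period strategy against $y$ is the average over $t\le T$ of the distribution of $i_t$. The *safe region* $R(y)$ is the closure of the set of frequencies of safe strategies of all lengths. The *safe value* is $V(y)=\max_{x\in R(y)}u(x,y)$.

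No safe strategy earns more than $V(y)$ per period against $y$. Repeating a safe strategy, and filling leftover periods with $x^*$, shows that the best safe payoff per period tends to $V(y)$ as $T\to\infty$.

### 4.1. A game in which a gift cannot be exploited

Figure 1 adds a gift, Slip, to matching pennies. The agent sees neither the opponent's action nor the payoff. It sees a *tell* $s\in\{-1,+1\}$, which equals $+1$ with probability $3/4$ after Slip and $1/2$ otherwise.

| | Heads | Tails | Slip |
|---|---|---|---|
| Heads | 1 | −1 | 1 |
| Tails | −1 | 1 | −0.8 |

Fig. 1. Matching pennies with a tell.

Suppose that the opponent sees the agent's action and the tell. Every sequence of tells can occur without Slip. If the agent departs from uniform play at some reachable history, the opponent can play $y^*$ except for one best response at that history, and the agent loses in expectation. So only uniform play is safe, although a gift exists. It earns $0.1$ against Slip.

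### 4.2. A game in which an uncertain gift can be exploited

Now suppose that the opponent sees the agent's action but not the tell. Let the agent start uniformly and then play Heads with probability $1/2+s_{t-1}/10$. Given the opponent's information, this probability averages $0.55$ directly after Slip and $1/2$ otherwise. Each Slip therefore pays at least $0.1$ and permits a loss of at most $0.1$ in the next period.

This strategy is safe, and it earns $0.19$ against Slip from the second period on. Yet the agent is never certain of a gift.

## 5. CHARACTERIZING GIFTS UNDER PRIVATE MONITORING

Let $A^*=\{a:i(a)\in I^*\}$ and $B^*=\{b:j(b)\in J^*\}$, and put
$$A^+=\{a\in A^*:P(a,b)>0\text{ for some }b\in B^*\}.$$
A signal in $A^*\setminus A^+$ is *conclusive*: it can only follow a gift action. Let $Q$ be the restriction of $P$ to $A^+\times B^*$. It has no zero row. Let $C$ be the convex cone generated by its columns and $W$ their linear span.

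For a vector $\xi$ indexed by signals, write $(\xi Q)(b)=\sum_{a\in A^+}\xi_aQ(a,b)$. In particular, for $z\in\Delta(I^*)$, the number $(zQ)(b)$ is the probability of $b$ under $(z,j(b))$.

*Definition 5.1.* The strategy $y$ has *grade 3* if $q_y(a)>0$ for some conclusive $a$. Otherwise let $q$ be the restriction of $q_y$ to $A^+$. Then $y$ has *grade 0* if $q\in C$, *grade 1* if $q\in W\setminus C$, and *grade 2* if $q\notin W$. The corresponding strategy sets are
$$K_0=X^*,\qquad K_1=\Delta(I)\cap\operatorname{aff}X^*,\qquad K_2=\Delta(I^*),\qquad K_3=\Delta(I).$$

Grades can be computed by linear programming. A strategy that is not a gift has grade 0. If the agent observes the opponent's action, every gift has grade 3. If the opponent observes the agent's signal, then $C$ is the whole nonnegative orthant, and grades 1 and 2 do not occur.

### 5.1. What safety requires

Fix a strategy of the agent. Let $r(a_1,\dots,a_{t-1})\in\mathbb R^I$ have as its $i$th entry the product of the probabilities that the strategy gives to $i(a_1),\dots,i(a_{t-1}),i$ along this history. For $w_1,\dots,w_{t-1}\in\mathbb R^{A^+}$ define the multilinear map
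$$M_t(w_1,\dots,w_{t-1})=\sum_{a_1,\dots,a_{t-1}\in A^+}r(a_1,\dots,a_{t-1})\prod_{s<t}w_s(a_s).$$

LEMMA 5.2. *For a safe strategy and every $t\le T$:*

*(a) If $a_1,\dots,a_{t-1}\in A^+$, then $r(a_1,\dots,a_{t-1})$ is supported on $I^*$.*

*(b) If every $w_s\in C$, then $M_t(w_1,\dots,w_{t-1})\in\operatorname{cone}K_0$. If every $w_s$ is a nonnegative vector of $W$, then $M_t(w_1,\dots,w_{t-1})\in\operatorname{cone}K_1$.*

PROOF. We use induction on $t$. Fix $b_1,\dots,b_{t-1}\in B^*$ and $j\in J$, and let $M$ be the value of $M_t$ at the corresponding columns of $Q$. Let the opponent always play $y^*$, except that he plays $j$ in period $t$ after the history $b_1,\dots,b_{t-1}$.

By (a) for earlier periods, the agent's signals on this history lie in $A^+$. So the probability of this history together with $i_t=i$ is $M(i)\prod_{s<t}y^*(j(b_s))$, and the product is positive. Whenever the opponent plays $y^*$, the conditional expected payoff is at most $0$. Safety therefore gives $u(M,j)\ge0$. Since $j$ was arbitrary and $M\ge0$, we have $M\in\operatorname{cone}X^*$.

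In particular $M$ vanishes outside $I^*$. It is a sum of nonnegative terms and $Q$ has no zero row, so (a) follows by varying the $b_s$. By multilinearity, $M_t$ lies in $\operatorname{cone}X^*$ for arguments in $C$ and in $\operatorname{span}X^*$ for arguments in $W$. A nonzero nonnegative vector of $\operatorname{span}X^*$, divided by the sum of its entries, lies in $K_1$. This proves (b). □

### 5.2. A test that the opponent cannot follow

Let $y$ have grade 1 or 2. From now on, the symbol $\preceq$ means $\le$ in grade 1 and $=$ in grade 2. Fix a strict $z\in X^*$ and let $\gamma=\min_{j\notin J^*}u(z,j)>0$.

Separating $q$ from $C$, or from $W$, gives $\varphi\in\mathbb R^{A^+}$ with $\varphi Q\preceq0$ and $\langle\varphi,q\rangle>0$. Put $h(a)=\varphi_a/z_a$ on $A^+$ and $h=0$ on conclusive signals. After scaling $\varphi$ down, we have
$$|h|\le\tfrac12,\qquad \mu:=\sum_{a\in A^+}z_aq(a)\big(h(a)-h(a)^2\big)>0 .$$

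Fix any strategy of the opponent, and let $\mathbb P^\circ$ be the law of play when the agent always plays $z$. Let $\theta$ be the first period with a gift action, or $\infty$ if there is none. Let $\mathcal B_t=(b_1,\dots,b_{t-1},j_t)$. The probability of a history factors over periods, which gives the following fact.

> (∗) Under $\mathbb P^\circ$ and given $\mathcal B_t$, the signals $a_1,\dots,a_{t-1}$ are independent, and the law of $a_s$ is proportional to $z_aP(a,b_s)$.

In particular $h(a_s)$ has conditional mean $(\varphi Q)(b_s)/(zQ)(b_s)\preceq0$ when $b_s\in B^*$.

In a *trial* of length $m$ started from $\rho_0\in(0,1)$, the agent plays $z$ for $m$ periods and updates
$$\rho_t=\rho_{t-1}\big(1+(1-\rho_{t-1})h(a_t)\big).$$
Since $1-\rho_t=(1-\rho_{t-1})(1-\rho_{t-1}h(a_t))$, the process stays in $(0,1)$.

LEMMA 5.3. *Let $G$ be the number of gift actions in a trial.*

*(a) On $\{\theta\ge t\}$ we have $\mathbb E^\circ[\rho_{t-1}\mid\mathcal B_t]\preceq\rho_0$.*

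*(b) For every $G_0\ge1$ we have $\mathbb E^\circ[\rho_m;\,1\le G\le G_0]\le2^{G_0}\rho_0\,\mathbb P^\circ(G\ge1)$.*

*(c) Against $y$, with probability at least $1-e^{-\mu^2m/2}$, we have $\log\frac{\rho_m}{1-\rho_m}\ge\log\rho_0+\mu m/2$.*

PROOF. Part (a) follows from (∗), since each factor has conditional mean $\preceq1$.

For (b), let $G_t$ count the gift actions up to period $t$. Condition on both players' histories and on $j_t$. The next factor has mean at most $1$ if $j_t\in J^*$, and it is always at most $2$. So $\rho_t2^{-G_t}$ is a supermartingale, and by (a),
$$\mathbb E^\circ[\rho_m2^{-G};\theta=t]\le\mathbb E^\circ[\rho_{t-1};\theta=t]\le\rho_0\,\mathbb P^\circ(\theta=t).$$
Summing over $t\le m$ proves (b).

For (c), each period changes the log-odds by $\log(1+(1-\rho)h)-\log(1-\rho h)\ge h-h^2$. Against $y$, these lower bounds are independent, have mean $\mu$, and lie in $[-3/4,1/4]$. Hoeffding's inequality gives the claim. □

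### 5.3. The mixed actions that are safe in a single period

THEOREM 5.4. *Fix any finite zero-sum game, any finite signal structure, and a stationary opponent $y$ of grade $d$. The closure of the set of distributions of $i_t$ against $y$, taken over all safe strategies and all periods $t$, is $K_d$.*

PROOF. Containment in $K_3$ is trivial. If $d\le2$, Lemma 5.2(a) shows that a safe strategy uses only $I^*$ against $y$ and sees only signals in $A^+$. The distribution of $i_t$ is then $M_t(q,\dots,q)$, which lies in $K_d$ by Lemma 5.2.

Conversely, let $x\in K_d$. If $d=0$, playing $x$ is safe.

If $d=3$, let $\gamma=\min_{j\notin J^*}u(x^*,j)$ and play $x^*$ for $m$ periods. In period $m+1$, play $x$ if at least $1/\gamma$ conclusive signals have appeared, and $x^*$ otherwise. If $G$ counts the gift actions in the first $m$ periods, the expected payoff is at least $\gamma\,\mathbb EG-\mathbb P(G\ge1/\gamma)\ge0$. Against $y$, the last distribution tends to $x$ as $m\to\infty$.

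If $d\in\{1,2\}$, run a trial of length $m$ from $\rho_0=\beta$, and in period $m+1$ play
$$z+(\rho_m-\beta)(x-z).$$
This is a mixed action if $\beta\le\min_{i\in I^*}z(i)$. Assume also that $\beta\le\gamma/2$.

On $\{G=0\}$, the mean of $\rho_m-\beta$ given $\mathcal B_{m+1}$ is zero in grade 2. In grade 1 it lies in $[-\beta,0]$, and $u(x-z,j)=0$ for $j\in J^*$ because $x\in K_1$. In both grades, the conditional payoff of the last period on $\{G=0\}$ is zero against $J^*$ and at least $\gamma-2\beta\ge0$ against a gift action.

Put $G_0=\lceil2/\gamma\rceil$, so that $\gamma(G-1)\ge2$ when $G>G_0$. By Lemma 5.3(b), the total expected payoff is at least
$$\gamma\,\mathbb E^\circ G-2\,\mathbb E^\circ[\rho_m+\beta;\,G\ge1]\ \ge\ (\gamma-2^{G_0+1}\beta-2\beta)\,\mathbb P^\circ(G\ge1).$$
So for small $\beta$ the strategy is safe for every $m$. Against $y$, Lemma 5.3(c) shows that the last distribution tends to $z+(1-\beta)(x-z)$ as $m\to\infty$. Now let $\beta\to0$. □

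The budget algorithms of Ganzfried and Sandholm remain safe if the opponent is shown all of the agent's signals. That disclosure turns grades 1 and 2 into grade 0. By the theorem, no algorithm with this property beats the best stage-game equilibrium against a stationary opponent of grade 1 or 2.

## 6. SAFETY ANALYSIS OF TWO EXPLOITATION ALGORITHMS

We now aim to play a target $x$ in almost every period. Write $y'\approx y$ if $q_{y'}=q_y$ on $A$ (when $y$ has grade 3) or on $A^*$ (when it has a lower grade). Define
$$S(y)=\{x\in\Delta(I):u(x,y')\ge0\text{ for all }y'\approx y\}.$$
This set is closed and convex and contains $X^*$.

LEMMA 6.1. *We have $x\in S(y)$ if and only if some function $g$, defined on $A$ in grade 3 and on $A^*$ otherwise, satisfies $\langle g,q_y\rangle\ge0$ and $\langle g,q_j\rangle\le u(x,j)$ for all $j$.*

PROOF. Minimize $u(x,y')$ over $y'\ge0$ subject to $\sum_jy'(j)q_j=q_y$ on the stated set. These equations force $\sum_jy'(j)=1$. The dual program maximizes $\langle g,q_y\rangle$ subject to $\langle g,q_j\rangle\le u(x,j)$ for all $j$. □

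### 6.1. Open exploitation

PROPOSITION 6.2. *If $y$ has grade 3, then $S(y)\subseteq R(y)$.*

PROOF. Take $x\in S(y)$, the function $g$ of Lemma 6.1, and $\gamma=\min_{j\notin J^*}u(x^*,j)$. Let $N$ be a large integer and $\eta=N^{-2}$. The strategy lasts $N^9+N^{10}$ periods and plays $x^*$ in the first $N^9$. If fewer than $3N^8/\gamma$ conclusive signals appear in them, it plays $x^*$ to the end.

Otherwise each remaining period is independently an *audit* with probability $\eta$. In an audit the agent plays uniformly on $I$ and records $Y_t=|I|g(a_t)/\eta$. In other periods it plays $x$ and records $Y_t=0$. Once the sum of the $Y_t$ falls below $-N^8$, it returns to $x^*$ for good.

Before this return, $Y_t$ has conditional mean $\langle g,q_{j_t}\rangle\le u(x,j_t)$. The conditional expected payoff is thus at least $(1-\eta)$ times that mean, minus $\eta$. The sum of the $Y_t$ is always at least $-N^8-O(N^2)$. So the second phase, if entered, loses at most $3N^8$ in conditional expectation. It is entered only after $3N^8/\gamma$ gift actions, each worth at least $\gamma$. The strategy is therefore safe.

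Against $y$, the second phase is entered with probability tending to $1$. The $Y_t$ are then independent, with nonnegative mean and size $O(N^2)$. By Hoeffding's inequality and a union bound, the return has probability $e^{-\Omega(N^2)}$. So the frequency tends to $x$. □

### 6.2. Covert exploitation

Let $y$ have grade 1 or 2. For $x\in\Delta(I^*)$ and nonnegative $\xi\in\mathbb R^{A^+}$, define
$$D(x\|\xi)=\sum_{a\in A^+}q(a)\,x_a\log\frac{x_a}{\xi_a}.$$
A term is $0$ if $q(a)x_a=0$. Otherwise it is $+\infty$ if $\xi_a=0$. The function $D$ is jointly convex and lower semicontinuous.

The algorithm takes a target $x\in S(y)$ with support $I^*$, a strict $z\in X^*$, and a positive vector $\xi$ such that
$$\xi Q\preceq zQ,\qquad D(x\|\xi)\le0.\tag{1}$$
In grade 1 it also requires $x\in K_1$. Set $\xi_a=z_a$ on conclusive signals. Take $\gamma$ and $h$ from Section 5.2, and $g$ from Lemma 6.1. For a large integer $N$, put
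$$\eta=1/N,\qquad n=N^{10},\qquad\bar\rho=\tfrac12\min\{1,\ \min_{a\in A^*}x_a/\xi_a\},$$
$$\beta_0=\exp(-N^{11}),\qquad\beta=\exp\big((1-\eta)nD(x\|\xi)-2N^7\big).$$

The agent attacks in blocks and continues while each block passes a private test. The tests are built so that an opponent who has made no gift assigns only a tiny probability to an ongoing attack. In grade 2 even that would violate safety, so a correction term cancels it exactly. Secret audits protect against an opponent who makes gifts and then changes his play.

**Algorithm 1** Covert Exploitation (CE)

```
L ← 1;  L' ← 1;  κ ← 1 (no alarm so far);  π ← 1 (all blocks passed)
for k = 0 to N³ do
    if k = 0 then ρ ← β₀
    else
        ρ ← β;  Λ ← 1
        repeat n times                              (attack periods)
            c ← 1 with probability η, else 0        (c = 1: audit)
            if c = 0 and ρ ≤ ρ̄ then
                Z ← (1−η) κ (π L' − β₀ β^(k−1) Λ)
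(†)             play z + (Z/L)(x − z) and observe a
                δ ← x_a/z_a − 1
                L ← L + Zδ;    L' ← L'(1 + κπδ)
                Λ ← Λ(1 + δ);  ρ ← ρ ξ_a/x_a
            else play z and observe a
            Y ← c g(a)/(η z_a)
            if the Y's of some interval of attack periods in this
               block sum to less than −N⁷ then κ ← 0
    run a trial from ρ, of length N¹² if k = 0 and N⁸ otherwise
    the block passes with probability ρ; if it fails, π ← 0
end for
```

The horizon is $T=N^{12}+N^3(N^{10}+N^8)$. An attack period is *live* if $\rho\le\bar\rho$ at its start. Let $\ell_t$ indicate that $t$ is live. The live periods form an initial segment of their block, and $\rho\le1/2$ during attack periods.

We write $\kappa_t,\pi_t,\Lambda_t$ for values at the start of period $t$, and $L_t,L'_t$ for values at its end. For $t$ in block $k\ge1$, put
$$F_t=\kappa_t\pi_tL'_{t-1},\qquad\hat F_t=\kappa_t\beta_0\beta^{k-1}\Lambda_t,\qquad Z_t=(1-\eta)\ell_t(F_t-\hat F_t).$$
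In block 0, put $Z_t=0$.

The *raw strategy* has the same bookkeeping, but in line (†) it plays $x$ if $\kappa\pi=1$ and $z$ otherwise. Against a fixed opponent, let $\mathbb P$ be the law of CE and $\mathbb P'$ the law of the raw strategy. Under $\mathbb P^\circ$ the agent keeps the same books and always plays $z$.

A quantity is *negligible* if it is $O(N^{-s})$ for every $s$, uniformly over opponents and histories. We write $\epsilon_N$ for nonnegative negligible bounds, which may change from line to line.

LEMMA 6.3. *For large $N$, CE is well defined. On histories up to period $t$, the densities of $\mathbb P$ and $\mathbb P'$ with respect to $\mathbb P^\circ$ are $L_t$ and $L'_t$. Moreover,*
$$0\le\hat F_t\le\epsilon_N,\qquad|L_t-\eta-(1-\eta)L'_t|\le\epsilon_N,\qquad L_t\ge\eta/2.$$

PROOF. The updates are defined for every sequence of coins and of signals in $A^*$. On every such sequence,
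$$\hat F_t\le\beta_0\big(\max_ax_a/z_a\big)^n=\exp(-N^{11}+O(N^{10})).$$
When line (†) is executed, $L'$ changes by $F_t\delta$ and $L$ changes by $(1-\eta)(F_t-\hat F_t)\delta$. Otherwise neither changes. Summing gives the second bound, and $L'_t\ge0$ gives the third.

Line (†) assigns to $i\in I^*$ the weight $z(i)L_t/L_{t-1}$, with $L_t$ evaluated at $i_t=i$. These weights are positive and sum to $1$. The raw strategy satisfies the same formula with $L'$. All other conditional probabilities agree under the three laws, which gives the densities. □

LEMMA 6.4. *Let $t$ lie in a block $k\ge1$. On $\{\theta\ge t\}$,*
$$\mathbb E^\circ[F_t\mid\mathcal B_t]\preceq\mathbb E^\circ[\hat F_t\mid\mathcal B_t],\qquad\mathbb E^\circ[\ell_tF_t\mid\mathcal B_t]\preceq\mathbb E^\circ[\ell_t\hat F_t\mid\mathcal B_t].$$

PROOF. For $l<k$, let $\pi^{(l)}$ indicate that block $l$ passes. Let $\Lambda^{(l)}$ be its final value of $\Lambda$, with $\Lambda^{(0)}=1$. Since $\kappa\pi$ never increases,
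$$F_t=\kappa_t\Lambda_t\prod_{l<k}\pi^{(l)}\Lambda^{(l)}.$$
Condition on $\mathcal B_t$, on the audit coins before $t$, and on the agent's signals in those audits. This fixes $\kappa_t$. Under $\mathbb P^\circ$ the coins do not affect play, so the remaining signals still satisfy (∗). The variables $\rho$ and $\Lambda$ are reset in each block, and their updates ignore $\kappa$ and $\pi$. Hence the factors $\pi^{(l)}\Lambda^{(l)}$ and the pair $(\Lambda_t,\ell_t)$ are conditionally independent.

Within a block, each period multiplies $\rho\Lambda$ by $1$, by $\xi_a/z_a$, or by $1+(1-\rho)h(a)$. The coins and the earlier signals of the block decide which. Given $b\in B^*$, the second factor has mean $(\xi Q)(b)/(zQ)(b)\preceq1$ by (1), and the third has mean $\preceq1$ as before.

A block passes with probability equal to its final $\rho$. So $\pi^{(l)}\Lambda^{(l)}$ has conditional mean $\preceq\beta_0$ for $l=0$ and $\preceq\beta$ for $l\ge1$. Multiplying these means and averaging out the extra conditioning proves both claims. □

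LEMMA 6.5. *Let $p=\mathbb P^\circ(\theta\le T)$. Then $\mathbb E'\sum_{t>\theta}u_t\ge-\epsilon_N\,p$.*

PROOF. Put $\chi_t=\kappa_t\pi_t\ell_t$. Condition on the history before $t$ and on $j_t$. The raw strategy earns $u(z,j_t)$ in block 0 and at least $(1-\eta)\chi_tu(x,j_t)$ later. In an attack period, $Y_t$ has conditional mean $\langle g,q_{j_t}\rangle\le u(x,j_t)$. If $G$ counts the gift actions in block 0, we get
$$\mathbb E'\sum_{t>\theta}u_t\ \ge\ \gamma\,\mathbb E'(G-1)^++(1-\eta)\,\mathbb E'\sum_{t>\theta}\chi_tY_t.\tag{2}$$

In each block, the periods $t>\theta$ with $\chi_t=1$ form an interval, and no alarm rings before its last period. Their $Y_t$ therefore sum to at least $-N^7-O(N)$. So the last sum in (2) is always at least $-2N^{10}$.

Put $G_0=\lceil2N^{10}/\gamma\rceil$. That sum can be nonzero only in the following three cases.

1. $G>G_0$. Here $\gamma(G-1)\ge2N^{10}$, so the first term of (2) covers the loss.
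2. $1\le G\le G_0$ and block 0 passes. The laws $\mathbb P'$ and $\mathbb P^\circ$ agree on block 0. By Lemma 5.3(b), this case has probability at most $2^{G_0}\beta_0\,p\le\epsilon_Np$.
3. $N^{12}<\theta\le T$ and $\kappa_\theta\pi_\theta=1$. By Lemmas 6.3 and 6.4, this case has probability $\sum_{t>N^{12}}\mathbb E^\circ[F_t;\theta=t]\le\epsilon_Np$.

The last two cases cost at most $2N^{10}\epsilon_Np$, which is again a negligible multiple of $p$. □

PROPOSITION 6.6. *CE is safe for all sufficiently large $N$.*

PROOF. By Lemma 6.3, averaging over the audit coin and the action of period $t$ gives
$$\mathbb E[u_t;\theta\ge t]=\mathbb E^\circ\big[L_{t-1}u(z,j_t)+(1-\eta)Z_t\,u(x-z,j_t);\ \theta\ge t\big].$$
The first term contributes at least $(\eta\gamma/2)\,\mathbb P^\circ(\theta=t)$.

In grade 2 the second term contributes nothing, by Lemma 6.4. In grade 1 that lemma gives $\mathbb E^\circ[Z_t\mid\mathcal B_t]\in[-\epsilon_N,0]$, and $u(x-z,j_t)=0$ unless $j_t$ is a gift action. So in both grades the second term contributes at least $-\epsilon_N\mathbb P^\circ(\theta=t)$. Summing over $t\le T$,
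$$\mathbb E\sum_{t\le\theta}u_t\ge(\eta\gamma/2-\epsilon_N)\,p.$$

For the remaining periods, Lemmas 6.3 and 6.5 give
$$\mathbb E\sum_{t>\theta}u_t=\sum_t\mathbb E^\circ[L_tu_t;\theta<t]\ \ge\ \eta\,\mathbb E^\circ\sum_{t>\theta}u_t+(1-\eta)\,\mathbb E'\sum_{t>\theta}u_t-\epsilon_Np\ \ge\ -\epsilon_Np.$$
Here the $\mathbb E^\circ$ term is nonnegative because $z\in X^*$. The total is at least $(\gamma/(2N)-\epsilon_N)\,p$. For large $N$ this is nonnegative against every opponent. □

PROPOSITION 6.7. *The frequency of CE against $y$ tends to $x$ as $N\to\infty$.*

PROOF. Lemma 6.3 gives $\mathbb E^\circ|L_T-L'_T|\le2\eta+\epsilon_N$, so it suffices to treat the raw strategy. Until its first alarm or failed block, it agrees with the strategy that always plays $x$ in line (†). We show that, for the latter strategy, an alarm, a failed block, or an attack period that is not live has negligible probability.

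The $Y_t$ are independent, with nonnegative mean and size $O(N)$. By Hoeffding's inequality, at most $n$ consecutive ones sum to less than $-N^7$ with probability $e^{-\Omega(N^2)}$. There are polynomially many intervals, so alarms are negligible.

During live periods, $\log\rho$ is a random walk with bounded increments of mean $\lambda=-(1-\eta)D(x\|\xi)\ge0$. It starts at $-n\lambda-2N^7$. Except with probability $e^{-\Omega(N^4)}$, such a walk stays within $N^7$ of its mean for $n$ steps. In that case $\log\rho\le-N^7$ throughout, so all $n$ periods are live, and the walk ends at or above $-3N^7$.

By Lemma 5.3(c), outside a negligible event the following trial raises the log-odds to at least $\mu N^8/2-3N^7$. In block 0 the bound is $\mu N^{12}/2-N^{11}$. So failed blocks are negligible too.

Finally, the expected fraction of periods that are audits or belong to trials tends to $0$. □

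## 7. A CHARACTERIZATION OF LONG-RUN SAFE PLAY

Let $y$ have grade 1 or 2. For $K\in\{K_0,K_1\}$ define
$$H^=(K)=\{x\in\Delta(I^*):\ \xi Q=zQ\text{ and }D(x\|\xi)\le0\text{ for some }z\in K,\ \xi\ge0\}.$$
Define $H^\le(K)$ in the same way with $\xi Q\le zQ$. The feasible $\xi$ are bounded, because $Q$ is nonnegative and has no zero row. These sets are therefore compact and convex.

*Definition 7.1.* A game with its signal structure is *regular* if $\{zQ:z\in K_1\}=\{zQ:z\in K_0\}$.

A game is regular if the agent's equilibrium strategy is unique. It is also regular if the law of the opponent's signal does not depend on the agent's action. Section 8 gives a further sufficient condition.

LEMMA 7.2. *Let $x$ be the frequency of a safe strategy against $y$. Then $x\in S(y)$. If $y$ has grade 1 or 2, then also $x\in H^\le(K_0)\cap H^=(K_1)$.*

PROOF. If $y'\approx y$, the agent's history has the same law against $y'$ as against $y$. Below grade 3 this uses Lemma 5.2(a), by which the agent never leaves $I^*$. The expected payoff against $y'$ is thus $Tu(x,y')$, and safety gives $x\in S(y)$.

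We prove the other two claims together. In the first case, let $K=K_0$ and use the constraint $\xi Q\le zQ$. In the second, let $K=K_1$ and use $\xi Q=zQ$. Let $\Xi$ be the polytope of vectors $\xi\ge0$ that satisfy the constraint for some $z\in K$. It contains the positive vector $(x^*_a)_a$.

Let $\nu(a)=x_aq(a)$, the expected frequency of signal $a$. Let $\xi^*$ maximize $\sum_a\nu(a)\log\xi_a$ on $\Xi$. Put $f(a)=\nu(a)/\xi^*_a$ where $\nu(a)>0$, and $f(a)=0$ elsewhere. First-order optimality gives $\max_{\xi\in\Xi}\langle f,\xi\rangle=1$.

Write $z$ as a mixture of the vertices of $K$ and dualize this linear program. We obtain a vector $w=Q\lambda$ with
$$w\ge f,\qquad\sum_az_aw(a)\le1\quad\text{for all }z\in K.\tag{3}$$
The multiplier $\lambda$ is nonnegative in the first case and unrestricted in the second. Thus $w\in C$ in the first case, and $w$ is a nonnegative vector of $W$ in the second.

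Put $\omega_0=1$ and $\omega_t=\sum_aw(a)\,M_t(w,\dots,w)_a$. The entries of $M_t(w,\dots,w)$ sum to $\omega_{t-1}$. By Lemma 5.2(b), this vector is $\omega_{t-1}$ times an element of $K$. So (3) gives $\omega_t\le\omega_{t-1}$. Expanding the expectation over histories against $y$,
$$\mathbb E\prod_{t=1}^T\frac{w(a_t)}{q(a_t)}\le\omega_T\le1.$$
Jensen's inequality yields $\sum_a\nu(a)\log(w(a)/q(a))\le0$. Where $\nu(a)>0$, we have $w(a)/q(a)\ge x_a/\xi^*_a$ by (3). Hence $D(x\|\xi^*)\le0$. □

THEOREM 7.3. *Fix any finite zero-sum game, any finite signal structure, and a stationary opponent $y$. Then*
$$R(y)=\begin{cases}X^*&\text{in grade 0,}\\ S(y)\cap K_1\cap H^\le(X^*)&\text{in grade 1,}\\ S(y)\cap H^=(X^*)&\text{in grade 2, if the game is regular,}\\ S(y)&\text{in grade 3.}\end{cases}$$
*In grade 2, without assuming regularity,*
$$S(y)\cap H^=(X^*)\ \subseteq\ R(y)\ \subseteq\ S(y)\cap H^=(K_1)\cap H^\le(X^*).$$

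PROOF. The upper bounds follow from Theorem 5.4 and Lemma 7.2, since all the sets involved are closed and convex. In a regular game, $H^=(K_1)=H^=(X^*)$.

The lower bound is immediate in grade 0 and is Proposition 6.2 in grade 3. In grades 1 and 2, let $x$ lie in the claimed set, with witnesses $z$ and $\xi$. Replace $(x,z,\xi)$ by
$$(1-\varepsilon)(x,z,\xi)+\varepsilon\,\big(x^*,x^*,(x^*_a)_a\big).$$
By convexity this triple satisfies (1), and its target lies in $S(y)$, and also in $K_1$ in grade 1. The target now has support $I^*$, the equilibrium strategy is strict, and the third vector is positive. By Propositions 6.6 and 6.7, the target belongs to $R(y)$. Let $\varepsilon\to0$. □

Wherever the theorem gives an equality, Lemma 6.1 turns $V(y)$ into a finite convex program. In grade 2 of a regular game, it is
$$\begin{array}{ll}\text{maximize}&u(x,y)\quad\text{over }x\in\Delta(I^*),\ z\in X^*,\ \xi\ge0,\ g\\ \text{subject to}&\xi Q=zQ,\qquad D(x\|\xi)\le0,\\&\langle g,q_y\rangle\ge0,\qquad\langle g,q_j\rangle\le u(x,j)\ \text{ for all }j.\end{array}$$

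COROLLARY 7.4. *Suppose that $X^*=\{x^*\}$ and that $y$ has grade $d$. Then $V(y)>u(x^*,y)$ if and only if $d\ge2$ and $x^*$ is not a best response to $y$ within $K_d$.*

PROOF. Necessity follows from Theorem 5.4, since $K_0=K_1=\{x^*\}$.

Let $d\ge2$. Every $y'\approx y$ has grade $d$ and is therefore a gift. By compactness, $u(x^*,y')$ is bounded away from $0$ over these $y'$. So $S(y)$ contains a neighborhood of $x^*$ in $\Delta(I)$. If $d=2$, take $h$ from Section 5.2 and put $\xi_a=x^*_a(1+h(a))$. Then $\xi Q=x^*Q$ and $D(x^*\|\xi)\le-\mu<0$. In both grades, $R(y)$ contains a neighborhood of $x^*$ in $K_d$, and a small step toward a better response raises the payoff. □

The agent need not know $y$ in advance if it can estimate its payoffs.

COROLLARY 7.5. *Suppose that some function $\hat u$ on $A$ has mean $u(i,j)$ under every action pair $(i,j)$, as it does when payoffs are observed. Then one strategy is safe at every horizon and has expected average payoff tending to $V(y)$ against every stationary $y$.*

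PROOF. For each length, the safe mixed strategies form a polytope. List the vertices of all these polytopes as $\sigma_1,\sigma_2,\dots$. For every $y$, the supremum of their payoffs per period is $V(y)$.

In epoch $l$, first run each of $\sigma_1,\dots,\sigma_l$ exactly $l$ times, and let $e_l$ be the number of periods this takes. Then repeat the one with the best average of $\hat u$. Do so for a predetermined number of periods that is at least $l\,e_{l+1}$ and is a multiple of all $l$ lengths. By the remarks after Definition 4.1, this strategy is safe at every horizon.

By Hoeffding's inequality and a union bound, all $l$ estimates are within $l^{-1/4}$ of their means with probability tending to $1$. So the expected payoff per period of the selected strategy tends to $V(y)$. The sampling runs and one unfinished run occupy a vanishing fraction of any long horizon. □

## 8. SAFE EXPLOITATION IN EXTENSIVE-FORM GAMES

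Our results apply to a finite game tree by taking pure strategies as actions. Each player's signal consists of his pure strategy and an observation. We assume that the joint law of the two observations depends only on the leaf reached. Equilibrium strategies in a tree are often not unique, because play at unreached nodes can vary. Regularity is nevertheless typical.

We use the following theorem of Mills [1956]. If $U$ and $U'$ are payoff matrices of the same size, the right derivative of $s\mapsto\operatorname{val}(U+sU')$ at $0$ is $\max_{x\in X^*}\min_{y\in Y^*}x^\top U'y$, where $X^*$ and $Y^*$ are the equilibrium sets of $U$. The first part of the next proof is the familiar generic uniqueness of the equilibrium outcome, included for completeness.

PROPOSITION 8.1. *Fix a finite game tree and its chance probabilities. For Lebesgue-almost every vector of zero-sum leaf payoffs, the game is regular for every such observation structure.*

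PROOF. The value is a Lipschitz function of the leaf payoffs, so it is differentiable almost everywhere. Take a point of differentiability. The probability of reaching a node $v$ has the form $p_v(x,y)=c_v\,x[v]\,y[v]$, with one factor for chance and one for each player. Apply Mills's theorem to the indicator of the leaves below $v$ and to its negative. This gives
$$\max_{x\in X^*}\min_{y\in Y^*}p_v=\min_{x\in X^*}\max_{y\in Y^*}p_v.\tag{4}$$

We show by induction from the root that $p_v$ is constant on $X^*\times Y^*$. If the constant at $v$ is zero, it is zero at every child. If it is positive, then $x[v]$ and $y[v]$ are each constant. The probability of reaching a child then depends on at most one of $x$ and $y$, and (4) makes it constant.

Now take $j\in J^*$ and a leaf $v$ that is consistent with $j$ and has $c_v>0$. Then $y^*[v]>0$, so $z[v]$ is constant over $z\in X^*$. Hence the law of the leaf under $(z,j)$, and with it the law of the opponent's signal, is the same for all $z\in X^*$. The linear map $z\mapsto zQ$ is therefore constant on $X^*$, and so on its affine hull. □

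## 9. EXAMPLES

### 9.1. Matching pennies with a tell

Return to Figure 1 and let $y$ be Slip. The agent's equilibrium strategy is unique, so the game is regular. Only Slip gives the tell probability $3/4$, so $S(y)=\{x:u(x,y)\ge0\}$.

If the opponent sees just the agent's action, $y$ has grade 2. The equation $\xi Q=x^*Q$ reads $\xi_{i,+}+\xi_{i,-}=1$ for both actions $i$. The best choice is $(\xi_{i,+},\xi_{i,-})=(3/4,1/4)$. Then $D(x\|\xi)\le0$ says that $x$ has at least the entropy of $(3/4,1/4)$. So the largest safe frequency of Heads is $3/4$.

Observing the action with an error probability other than $1/2$ leaves $W$ unchanged, and so gives the same answer. If the opponent sees nothing, then $\xi_a=x_a$ is feasible for every $x$. Table I collects the values.

Table I. Safe value against Slip. The best equilibrium earns 0.1.

| The opponent observes, besides his own action | Grade | $V(y)$ |
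|---|---|---|
| The agent's action and the tell | 0 | 0.1 |
| The agent's action | 2 | 0.55 |
| The agent's action, flipped with probability $\ne1/2$ | 2 | 0.55 |
| Nothing | 2 | 1 |

### 9.2. Kuhn poker

Let the agent be the first player in Kuhn poker [Kuhn 1950], the test game of Ganzfried and Sandholm. Its equilibrium strategies open by betting the king with probability $\alpha\in[0,1]$, the jack with probability $\alpha/3$, and never the queen. Facing a bet, the equilibrium opponent always folds the jack, folds the queen with probability $2/3$, and never folds the king. The value is $-1/18$. Let $y$ play the equilibrium, except that he always folds the king to a bet.

If folded cards are shown, $y$ has grade 3. Payoffs are observed, so a best response lies in $S(y)$. It earns $1/2$, $1$ and $7/6$ with the jack, queen and king. Thus $V(y)=8/9$.

If folded cards are hidden, $y$ produces no conclusive signal. Let $e_1,e_2,e_3$ be $1/6$ times the indicators of the observations "bet the jack and he folded," "bet the king and he folded," and "bet the jack and the king called." The columns of $Q$ for "folded the queen," "folded the jack," and "called with the king and saw the jack" are $e_1+e_2$, $e_2$ and $e_3$.

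In the expansion of $q_{y^*}$, these columns have weights $2/3$, $1$ and $1$. On $A^+$ we have $q_y=q_{y^*}+e_1-e_3$, which is obtained by changing the weights to $5/3$, $0$ and $0$. So $y$ has grade 0, and
$$V(y)=\max_\alpha\,(-1/18+\alpha/6)=1/9.$$
With folded cards hidden, no safe strategy of any length beats the best equilibrium against this opponent, although he folds the best card.

## 10. CONCLUSIONS AND FUTURE RESEARCH

We extended the characterization of safe exploitation by gifts to all finite signal structures. Against a stationary opponent, four grades determine what a safe strategy can play in a single period. A convex program determines what it can sustain, with a regularity condition needed in grade 2. Evidence hidden from the opponent can support exploitation even when no gift is ever certain.

Three questions remain. For grade 2 in games that are not regular, we have only inner and outer bounds, and we do not know the safe region. We also do not know the optimal rate of convergence to $V(y)$, and our horizons are too long for practical use. Finally, it would be useful to find the safe value against opponents who react to the agent's play.
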